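**Research Article**

Claude

*Autonomous unpublished manuscript*

# Fluctuation Theorems for Variational Inequalities and the Split Equality Problem: Viscosity Methods with a Contraction of Finite Rank

**Abstract.** Consider the split equality problem of finding $(x,y)\in S=C\times Q$ with $G(x,y)=Ax-By=0$, together with the variational inequality on $S$ for an inverse strongly monotone mapping $M$. Assume that they have a common solution. Let
$$w_{n+1}=P_S[\alpha_n\gamma f(w_n)+(I-\alpha_nT)P_S(I-\tau G^*G)P_S(w_n-\lambda Mw_n)],$$
where $T$ is self-adjoint and strongly positive with coefficient $\bar\gamma$, $f$ is an $\alpha$-contraction, $0<\gamma<\bar\gamma/\alpha$, the steps $\tau,\lambda$ are admissible constants, and $\alpha_n=a(n+1)^{-\theta}$ with $a$ small and $0<\theta<1$. Suppose that $f$ takes its values in an affine subspace of dimension $d$; the Hilbert spaces may be infinite dimensional. It is proved that $\{w_n\}$ has $O(\varepsilon^{-p})$ fluctuations of size $\varepsilon$, where $p=O(\sqrt d\log d)$ depends on $d$ alone, however close $\gamma$ is to $\bar\gamma/\alpha$. Examples show that such an exponent must be at least a constant times $d^{1/3}$. Moreover, after almost every translation of $f$ within that subspace, $\{w_n\}$ has finite $q$-variation for every $q>2$, and the number $2$ cannot be lowered. The upper bound rests on an estimate for low-rank matrices with the sign pattern of a total order.

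## 1. Introduction and Preliminaries

All Hilbert spaces in this paper are real. We write $P_S$ for the projection onto a nonempty closed convex set $S$, and $\operatorname{Fix}(V)$ for the fixed point set of $V$. A contraction with coefficient $\alpha\in(0,1)$ is an $\alpha$-Lipschitz mapping. It has *rank at most $d$* if its values lie in an affine subspace of dimension at most $d$. This requires neither linearity nor smoothness, and it is automatic in $\mathbb R^d$.

A mapping $M$ is $\beta$-inverse strongly monotone if $\langle Mx-My,x-y\rangle\ge\beta\|Mx-My\|^2$. A bounded linear operator $T$ is strongly positive with coefficient $\bar\gamma>0$ if $\langle Tx,x\rangle\ge\bar\gamma\|x\|^2$. We put
$$\operatorname{VI}(S,M)=\{z\in S:\langle Mz,w-z\rangle\ge0\ \text{for all }w\in S\}.$$

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Extending the split feasibility problem of Censor and Elfving [1], Moudafi [2] studied the split equality problem (SEP)
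$$x\in C,\qquad y\in Q,\qquad Ax=By. \tag{1}$$
With $H=H_1\times H_2$, $S=C\times Q$ and $G=[A,-B]$, its solution set is $\Gamma=S\cap\ker G$.

Moudafi's algorithms converge weakly. To obtain strong convergence, Wu, Chen and Shi [3] adapted the viscosity method [4, 5]. With constant steps, their algorithm is
$$w_{n+1}=P_S[\alpha_n\gamma f(w_n)+(I-\alpha_nT)Uw_n],\qquad U=P_S(I-\tau G^*G)P_S(I-\lambda M). \tag{2}$$
We study it under the following conditions:

- (i) $\Omega=\Gamma\cap\operatorname{VI}(S,M)\ne\emptyset$ and $w_0\in S$;
- (ii) $M$ is $\beta$-inverse strongly monotone, $0<\lambda<2\beta$, and $0<\tau<2/\|G\|^2$;
- (iii) $T$ is self-adjoint and strongly positive with coefficient $\bar\gamma$, $f$ is a contraction with coefficient $\alpha$, and $0<\gamma<\bar\gamma/\alpha$;
- (iv) $\alpha_n=a(n+1)^{-\theta}$, where $0<\theta<1$, $0<a<1$ and $a\|T\|\le1$.

Then $\{w_n\}$ converges strongly to the unique point of $\operatorname{VI}(\Omega,T-\gamma f)$. (In [3] this last inequality is printed over $S$; the proof gives it over $\Omega$.)

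Strong convergence theorems of this kind generally admit no computable rate [6]. One can instead count fluctuations. For a sequence $x=\{x_n\}$, let $N_\varepsilon(x)$ be the supremum of the numbers $N$ for which there are indices
$$i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N\quad\text{with}\quad\|x_{j_l}-x_{i_l}\|\ge\varepsilon\ \text{ for all }l. \tag{3}$$
For $q\ge1$, let $\operatorname{Var}_q(x)=\sup\sum_l\|x_{n_{l+1}}-x_{n_l}\|^q$, the supremum being over increasing sequences of indices. Sorting the increments by dyadic size shows that, for bounded $x$,
$$N_\varepsilon(x)=O(\varepsilon^{-p})\quad\Longrightarrow\quad\operatorname{Var}_q(x)<\infty\ \text{ for all }q>p. \tag{4}$$
A bound on $N_\varepsilon$ also yields a rate of metastability [7, Section 5].

Jones, Ostrovskii and Rosenblatt [8] bounded $\operatorname{Var}_2$ for ergodic averages of linear nonexpansive operators. Kohlenbach and Pinto [9] obtained rates of metastability for viscosity methods, through a recursion whose depth is unbounded as the contraction coefficient tends to $1$. Related estimates for Galerkin solutions on nested subspaces are due to Feischl [10] and, for nonlinear operators, to Feischl and Niederkofler [11]. Their exponents depend on the stability and Lipschitz constants.

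In this paper we ask whether one exponent serves for the whole range $0<\gamma<\bar\gamma/\alpha$ allowed in [3]. Under (i)–(iv), for contractions of rank at most $d$, we prove the following.

- One exponent does serve, and it is $O(\sqrt d\log d)$ (Theorem 10). A covering argument gives only $d+2$.
- It cannot be smaller than a constant times $d^{1/3}$ (Theorem 11).
- For almost every translate of $f$, every $q>2$ gives finite variation, and this threshold is sharp (Theorem 12).

We do not determine the exact worst-case order between $d^{1/3}$ and $\sqrt d\log d$.

The main tool is Theorem 8. It concerns an $N\times N$ matrix of rank $r$ with a triangular sign pattern and margin $1/D$. The classical Hilbert transform argument, which underlies the approximate rank bound of Alon, Lee, Shraibman and Vempala [12], bounds $\log N$ linearly in $D$. Volume gives $\log N=O(r\log 2D)$. We obtain $\log N=O(\sqrt r\log r\log 2D)$.

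Several ideas come from elsewhere. Spending about $\sqrt r$ units of entropy on a reweighting goes back to Lovett [13] and to Barak, Kothari and Steurer [14], and entropy-efficient decompositions are studied by Eldan [15]. Our example uses the low-rank approximation in [12] and a self-similar subset of a Heisenberg group; Antonelli and Young [16] constructed vertical curves of dimension greater than $2$ in the first Heisenberg group. Theorem 12 combines Suzuki's device of freezing the contraction [17] with the counting behind Eilenberg's coarea inequality. Planar regularization paths of infinite length appear in [18].

The following lemmas prepare the proofs. We write $m_0=\bar\gamma-\gamma\alpha>0$.

**Lemma 1** (see [5]). *Assume (iii) and (iv). Let $V:H\to H$ be nonexpansive with $\operatorname{Fix}(V)\neq\emptyset$, and let $h:H\to H$ be $\gamma\alpha$-Lipschitz. Then $\|I-\alpha_nT\|\le1-\alpha_n\bar\gamma$, and the sequence*
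$$y_{n+1}=\Theta_ny_n,\qquad\Theta_n=\alpha_nh+(I-\alpha_nT)V, \tag{5}$$
*converges strongly to the unique point of $\operatorname{VI}(\operatorname{Fix}(V),T-h)$.*

Algorithm (2) reduces to (5). The two factors of $U$ are averaged, with fixed point sets $\Gamma$ and $\operatorname{VI}(S,M)$, so $\operatorname{Fix}(U)=\Omega$ [19, Chapter 4]. Take
$$V=UP_S,\qquad h=\gamma f\circ P_S,\qquad y_0=w_0. \tag{6}$$
Then $\operatorname{Fix}(V)=\Omega$ and $w_n=P_Sy_n$. In particular $N_\varepsilon(w)\le N_\varepsilon(y)$.

**Lemma 2** (see [20]). *For $n\ge2$ points of a Hilbert space and $0<t<1$, there is a linear map into $\mathbb R^m$, with $m=O(t^{-2}\log n)$, that preserves their squared distances within factors $1\pm t$.*

Call a finite or infinite sequence $\{z_n\}$ an *$F$-chain* if
$$\langle Fz_i,z_j-z_i\rangle\ge0\qquad(i\le j). \tag{7}$$

**Lemma 3.** *In the setting of Lemma 1, let $F=T-h$, $w^*\in\operatorname{Fix}(V)$ and $R\ge\|y_0-w^*\|+\|Fw^*\|$. Let $z_n$ be the unique solution of*
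$$z_n-Vz_n+\alpha_nFz_n=0. \tag{8}$$
*Then $\{z_n\}$ is an $F$-chain, $\|z_n-w^*\|\le R/m_0$, and*
$$N_\varepsilon(y)\le N_{\varepsilon/2}(z)+O\big((R/\varepsilon)^2\big)\qquad(0<\varepsilon\le R). \tag{9}$$
*The implied constant depends only on $a,\theta,\bar\gamma,\gamma\alpha$ and $\|T\|$.*

*Proof.* The mapping $I-V$ is monotone, $F$ is $m_0$-strongly monotone, and both are Lipschitz. Hence (8) has a unique solution. Monotonicity gives $\langle Fz_n,z_n-w^*\rangle\le0$, so $\|z_n-w^*\|\le R/m_0$. For $i<j$ it also gives $\langle\alpha_iFz_i-\alpha_jFz_j,z_j-z_i\rangle\ge0$, and therefore
$$(\alpha_i-\alpha_j)\langle Fz_i,z_j-z_i\rangle\ge\alpha_jm_0\|z_j-z_i\|^2.$$
This proves (7) and $\|z_{n+1}-z_n\|=O(R/(n+1))$.

The mapping $\Theta_n$ is $(1-m_0\alpha_n)$-Lipschitz and $\Theta_nw^*=w^*-\alpha_nFw^*$. Thus $\|y_n-w^*\|=O(R)$ by induction. Also $\Theta_nz_n=z_n-\alpha_n^2TFz_n$. With $e_n=\|y_n-z_n\|$ and $d_n=\|y_{n+1}-y_n\|$, we obtain
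$$e_{n+1}\le(1-m_0\alpha_n)e_n+O\Big(R\alpha_n^2+\frac R{n+1}\Big),\qquad d_{n+1}\le(1-m_0\alpha_n)d_n+O\Big(\frac{R\alpha_n}{n+1}\Big).$$
Since $1/(n+1)\le m_0\alpha_n/2$ for large $n$, induction yields
$$e_n=O\big(R(n+1)^{-\min\{\theta,1-\theta\}}\big),\qquad d_n=O(R/(n+1)).$$

So $e_n\le\varepsilon/4$ from an index $n_\varepsilon$ on, where $n_\varepsilon$ is polynomial in $R/\varepsilon$. The number of fluctuations ending by $n_\varepsilon$ is at most $\varepsilon^{-1}\sum_{n<n_\varepsilon}d_n=O((R/\varepsilon)^2)$. At most one fluctuation straddles $n_\varepsilon$. The others are $\varepsilon/2$-fluctuations of $z$. $\square$

The next three lemmas concern real $r\times r$ matrices, $r\ge2$. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For positive semidefinite $X$ with $\operatorname{tr}X\le1$, put $\sigma(X)=-\operatorname{tr}X\log X$. Then $0\le\sigma(X)\le\log(r+1)$.

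**Lemma 4.** *If $X$ is a finitely valued random matrix of this kind with mean $Y$, then*
$$\mathbb E\|X^{1/2}-Y^{1/2}\|_2^2\le\sigma(Y)-\mathbb E\sigma(X).$$

*Proof.* This is a form of Klein's inequality. Restricting to the range of $Y$, we may assume that $Y$ is invertible. For scalars,
$$x\log x-x\log y-x+y\ge(\sqrt x-\sqrt y)^2.$$
Apply this to the eigenvalues $x_i$ of $X$ and $y_j$ of $Y$, multiply by the squared inner product of the corresponding unit eigenvectors, and sum. We get
$$\operatorname{tr}(X\log X-X\log Y-X+Y)\ge\|X^{1/2}-Y^{1/2}\|_2^2.$$
Now take expectations. $\square$

Let $\mathcal I$ be a finite set, and let $u_s,v_s$ ($s\in\mathcal I$) lie in the unit ball of $\mathbb R^r$. For probability measures $\nu,\nu'$ on $\mathcal I$, let $\operatorname{Ent}\nu$ be the Shannon entropy, and put
$$X_\nu=E_\nu[uu^\top],\qquad Y_\nu=E_\nu[vv^\top],\qquad\mathfrak n(\nu,\nu')=\|X_\nu^{1/2}Y_{\nu'}^{1/2}\|_1.$$
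A *decomposition* of a probability measure $\mu$ is a finitely valued random probability measure $\nu$ with $\mathbb E\nu=\mu$. Its *cost* is $\operatorname{Ent}\mu-\mathbb E\operatorname{Ent}\nu$. A decomposition into $n$ pieces costs at most $\log n$, and costs add under successive decomposition.

Fix $\eta=1/52$ and $\delta=\eta^2/r$. Call $\nu$ *$u$-regular* if the vectors $\xi_s=(X_\nu+\delta I)^{-1/2}u_s$ satisfy
$$\big\|E_\nu\big[\varphi\,(\xi\xi^\top-E_\nu\xi\xi^\top)\big]\big\|_2^2\le\sqrt r\,E_\nu\varphi^2\qquad\text{for all }\varphi:\mathcal I\to\mathbb R. \tag{10}$$
Define $v$-regularity in the same way.

**Lemma 5.** *Every probability measure $\mu$ on $\mathcal I$ has a decomposition into $u$-regular measures of cost at most $\sqrt r\log(1+\eta^{-2})$. The same holds for $v$.*

*Proof.* Let $\Psi(\nu)=\log\det(I+X_\nu/\delta)$. Since $\operatorname{tr}X_\nu\le1$, we have $0\le\Psi\le r\log(1+\eta^{-2})$. The function $\Phi=\operatorname{Ent}-\Psi/\sqrt r$ is continuous on the simplex, so the convex hull of its graph is compact. Hence some decomposition of $\mu$ maximizes $\mathbb E\Phi(\nu)$. Comparison with the trivial decomposition bounds its cost by $\Psi(\mu)/\sqrt r$.

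Let $\nu$ be a piece of positive weight, and let $E_\nu\varphi=0$. Splitting $\nu$ equally into $(1\pm t\varphi)\nu$ cannot increase $\mathbb E\Phi$. Therefore
$$0\ge\frac{d^2}{dt^2}\Big|_{t=0}\Phi\big((1+t\varphi)\nu\big)=-E_\nu\varphi^2+\frac1{\sqrt r}\big\|E_\nu[\varphi\,\xi\xi^\top]\big\|_2^2.$$
This is (10) for functions of mean zero. The general case follows by subtracting the mean. $\square$

**Lemma 6.** *Let $\nu$ be $u$-regular and let $\nu'$ be $v$-regular. Suppose that $b(s,t)=\langle u_s,v_t\rangle$ is nonnegative on the support of $\nu\times\nu'$, and let $\bar b$ be its mean under $\nu\times\nu'$. Then*
$$\mathfrak n(\nu,\nu')\le2\eta+2(\sqrt r\,\bar b)^{1/2}. \tag{11}$$

*Proof.* Put $\widetilde X=X_\nu(X_\nu+\delta I)^{-1/2}$ and $\widetilde Y=Y_{\nu'}(Y_{\nu'}+\delta I)^{-1/2}$. Since $0\le\sqrt x-x/\sqrt{x+\delta}\le\sqrt\delta$, we have $\|\widetilde X\|_2\le1$ and $\|\widetilde X-X_\nu^{1/2}\|_2\le\eta$. The same holds for $\widetilde Y$. So the number $\tilde{\mathfrak n}=\|\widetilde X\widetilde Y\|_1$ satisfies
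$$\mathfrak n(\nu,\nu')-2\eta\le\tilde{\mathfrak n}\le1. \tag{12}$$

Let $\xi_s$ be as in (10), and put $\xi'_t=O(Y_{\nu'}+\delta I)^{-1/2}v_t$ with $O$ orthogonal. Then $\xi'$ satisfies (10) with respect to $\nu'$. Taking expectations under $\nu\times\nu'$, we have $E[b\langle\xi,\xi'\rangle]=\operatorname{tr}(O\widetilde Y\widetilde X)$. Choose $O$ so that this equals $\tilde{\mathfrak n}$. Because $b\ge0$, the Cauchy–Schwarz inequality gives
$$\tilde{\mathfrak n}^2\le\bar b\;E\big[b\,\langle\xi\xi^\top,\xi'\xi'^\top\rangle\big], \tag{13}$$
where matrices carry the trace inner product.

Write $\xi\xi^\top=\Pi+W$ and $\xi'\xi'^\top=\Pi'+W'$, where $\Pi,\Pi'$ are the means. Both means lie between $0$ and $I$, so $E[b\langle\Pi,\Pi'\rangle]\le r\bar b$. Applying (10) to the coordinates $u^i,v^i$ gives
$$E[b\langle W,W'\rangle]=\sum_i\big\langle E_\nu[u^iW],E_{\nu'}[v^iW']\big\rangle\le\sqrt r\sum_i\big(E_\nu(u^i)^2\,E_{\nu'}(v^i)^2\big)^{1/2}\le\sqrt r.$$
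The function $\varphi(s)=E_{\nu'}b(s,\cdot)$ has values in $[0,1]$ on the support of $\nu$, and its mean is $\bar b$. Hence $E_\nu\varphi^2\le\bar b$, and
$$E[b\langle W,\Pi'\rangle]=\langle E_\nu[\varphi W],\Pi'\rangle\le(\sqrt r\,\bar b)^{1/2}\sqrt r.$$
The remaining term has the same bound.

With $x=\sqrt r\,\bar b$, inequality (13) becomes $\tilde{\mathfrak n}^2\le(\sqrt x+x)^2$. Since $\tilde{\mathfrak n}\le1$, it follows that $\tilde{\mathfrak n}\le2\sqrt x$. Now use (12). $\square$

The last lemma turns nested convex sets into a single SEP. Given a contraction $k$ of $\mathbb R^m$, consider the data
$$\begin{gathered}H_1=\mathbb R^m\times\mathbb R,\quad H_2=H_3=\mathbb R,\quad A(x,t)=t,\quad B=I,\quad Q=\{0\},\\ M=0,\quad T=I,\quad\gamma=1,\quad f(x,t,y)=(k(x),0,0).\end{gathered} \tag{14}$$
Here $\|G\|^2=2$. For $e\in H$, let $e'$ denote its component in $\mathbb R^m$.

**Lemma 7.** *Fix $\tau\in(0,1)$ and weights as in (iv). Let $K_1\supseteq K_2\supseteq\cdots$ be nonempty compact convex subsets of $\mathbb R^m$, and let $\mathcal D\subset H$ be compact. Let $z_j(e)$ be the point of $\operatorname{VI}(K_j,I-k-e')$. Then there are a compact convex set $C$, a point $w_0\in\Omega$ and indices $n_1<n_2<\cdots$ such that the iterates (2), with $f+e$ in place of $f$, satisfy*
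$$\|w_{n_j}-(z_j(e),0,0)\|\le2^{-j}\qquad(j\ge1,\ e\in\mathcal D). \tag{15}$$

*Proof.* Take $w_0=(x_0,0,0)$ with $x_0\in\bigcap_jK_j$. We choose numbers $t_j>0$ inductively and put
$$C_j=\operatorname{conv}\Big((K_j\times\{0\})\cup\bigcup_{i<j}(K_i\times\{t_i\})\Big).$$
The Hausdorff distance from $C_j$ to $C_{j+1}$ is at most $t_j$.

For $C=C_j$ we have $\Omega=K_j\times\{0\}\times\{0\}$, so the iterates converge to $(z_j(e),0,0)$ by Lemma 1. By induction on $n$, they are $m_0^{-1}$-Lipschitz in $e$. Hence the convergence is uniform on $\mathcal D$. Choose $n_j>n_{j-1}$ at which the error is at most $2^{-j-1}$.

Each iterate is jointly continuous in $e$ and in $C$, for the Hausdorff metric. So there is $\delta_j>0$ such that the $j$th inequality in (15) holds for all compact convex $C$ within distance $\delta_j$ of $C_j$. Now take $t_j=2^{-j}\min_{i\le j}\delta_i$. The limit $C$ of the sets $C_j$ is within $\delta_j$ of every $C_j$, and it contains $(x_0,0)$. $\square$

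## 2. Main Results

**Theorem 8.** *There is an absolute constant $c_0\ge1$ with the following property. Let $r\ge2$ and $D\ge1$. Suppose that $u_1,\dots,u_N,v_1,\dots,v_N\in\mathbb R^r$ satisfy $\|u_s\|\|v_t\|\le D$ for all $s,t$, and*
$$\langle u_s,v_t\rangle\ge0\ \ (s<t),\qquad\langle u_s,v_s\rangle=0,\qquad\langle u_s,v_t\rangle\le-1\ \ (s>t).$$
*Then $N\le(2D)^{c_0\sqrt r\log r}$.*

*Proof.* It suffices to prove the following claim.

*Claim.* Let $\mathcal I$ be a nonempty finite totally ordered set. Let $u_s,v_s$ lie in the unit ball of $\mathbb R^r$, and suppose that $b(s,t)=\langle u_s,v_t\rangle$ satisfies $b(s,t)\ge0\ge b(t,s)$ for $s\le t$. Then there is a subset $\mathcal I'$ with
$$\log|\mathcal I'|\ge\log|\mathcal I|-O(\sqrt r\log r)$$
on which $b(s,t)=\langle u'_s,v'_t\rangle$ for vectors $u'_s,v'_t\in\mathbb R^r$ of squared norm at most $1/2$.

Indeed, after rescaling, each application of the claim halves the bound on $\|u_s\|\|v_t\|$. After $\lfloor\log_2D\rfloor+1$ applications this bound is less than $1$, so only one index remains. This gives the theorem.

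To prove the claim, set
$$L=\lceil4\pi\sqrt r/\eta^2\rceil,\qquad\Delta=L\log2+\sqrt r\log(1+\eta^{-2}),\qquad\Lambda=\Delta/\eta^2.$$
All three numbers are $O(\sqrt r)$.

First, we choose a measure whose second moments are stable under cheap decompositions. Let $\mu$ maximize
$$\operatorname{Ent}\mu-\Lambda\big(\sigma(X_\mu)+\sigma(Y_\mu)\big)$$
over the probability measures on $\mathcal I$. Comparison with the uniform measure gives
$$\operatorname{Ent}\mu\ge\log|\mathcal I|-2\Lambda\log(r+1). \tag{16}$$
If $\pi$ is a decomposition of $\mu$ of cost at most $\Delta$, then maximality and Lemma 4 give
$$\mathbb E\|X_\pi^{1/2}-X_\mu^{1/2}\|_2^2+\mathbb E\|Y_\pi^{1/2}-Y_\mu^{1/2}\|_2^2\le\Delta/\Lambda=\eta^2. \tag{17}$$

Next, we find a scale at which $b$ has small mean. Let $s:[0,1)\to\mathcal I$ be a nondecreasing step function that carries Lebesgue measure to $\mu$. The Hilbert transform is an isometry of $L^2(\mathbb R;\mathbb R^r)$, so
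$$\iint_{0\le x<y<1}\frac{b(s(x),s(y))-b(s(y),s(x))}{y-x}\,dx\,dy=\mathrm{p.v.}\iint_{[0,1)^2}\frac{\langle u_{s(x)},v_{s(y)}\rangle}{y-x}\,dx\,dy\le\pi. \tag{18}$$
The numerator on the left is at least $b(s(x),s(y))\ge0$.

For a dyadic interval $J\subseteq[0,1)$, let $J^-$ and $J^+$ be its left and right halves. Let $\mu_J^\pm$ be the images under $s$ of their normalized Lebesgue measures. Let $\bar b_\ell$ be the mean of $b$ under $\mu_J^-\times\mu_J^+$, averaged over the $2^\ell$ intervals $J$ of length $2^{-\ell}$. The rectangles $J^-\times J^+$ are pairwise disjoint, and those at level $\ell$ contribute at least $\bar b_\ell/4$ to (18). Hence there is $\ell<L$ with
$$\sqrt r\,\bar b_\ell\le4\pi\sqrt r/L\le\eta^2. \tag{19}$$

Now we bound $\mathfrak n(\mu,\mu)$. Pick $J$ uniformly at level $\ell$. By Lemma 5, decompose $\mu_J^-$ into $u$-regular measures $\nu$ and, independently given $J$, decompose $\mu_J^+$ into $v$-regular measures $\nu'$. Since $s$ is nondecreasing, $b\ge0$ on the support of $\nu\times\nu'$. Lemma 6, Jensen's inequality and (19) give
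$$\mathbb E\,\mathfrak n(\nu,\nu')\le4\eta.$$
Choosing $\nu$ or $\nu'$ with equal probability is a decomposition of $\mu$ of cost at most $\Delta$. By (17),
$$\mathbb E\|X_\nu^{1/2}-X_\mu^{1/2}\|_2^2+\mathbb E\|Y_{\nu'}^{1/2}-Y_\mu^{1/2}\|_2^2\le2\eta^2.$$
All these square roots have Hilbert–Schmidt norm at most $1$. Therefore
$$\mathfrak n(\mu,\mu)\le\mathbb E\Big[\mathfrak n(\nu,\nu')+\|X_\nu^{1/2}-X_\mu^{1/2}\|_2+\|Y_{\nu'}^{1/2}-Y_\mu^{1/2}\|_2\Big]\le6\eta. \tag{20}$$

Finally, we change coordinates. Add a small positive multiple of $I$ to $X_\mu$ and $Y_\mu$ to obtain $X$ and $Y$. Take a singular value decomposition $X^{1/2}Y^{1/2}=O_1\Sigma O_2^\top$. By (20), we may assume that $\operatorname{tr}\Sigma\le13\eta/2$.

The matrix $Z=\Sigma^{1/2}O_1^\top X^{-1/2}$ satisfies $ZXZ^\top=Z^{-\top}YZ^{-1}=\Sigma$. Thus $u'_s=Zu_s$ and $v'_t=Z^{-\top}v_t$ represent $b$, and
$$E_\mu\big(\|u'\|^2+\|v'\|^2\big)\le13\eta=\tfrac14.$$
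Let $\mathcal I'=\{s:\|u'_s\|^2+\|v'_s\|^2\le1/2\}$. Then $\mu(\mathcal I')\ge1/2$, so
$$\operatorname{Ent}\mu\le\log2+\tfrac12\log|\mathcal I'|+\tfrac12\log|\mathcal I|.$$
Together with (16), this proves the claim. $\square$

From now on, put
$$p(d)=2c_0\sqrt{d+2}\,\log(d+2). \tag{21}$$

**Theorem 9.** *Let $k$ be a contraction of a Hilbert space, with coefficient $\kappa<1$ and rank at most $d$. Let $\{z_n\}$ be an $(I-k)$-chain with $\|z_i-k(z_j)\|\le R$ for all $i,j$. Then*
$$N_\varepsilon(z)\le\Big(\frac{8R}{(1-\kappa)^{3/2}\varepsilon}\Big)^{p(d)}\qquad(0<\varepsilon\le R).$$

*Proof.* Move the origin to one of the points $k(z_j)$. Then $k$ takes its values in a linear subspace $E$ with $\dim E\le d$, and $\|z_s\|\le R$. Write $z_s=x_s+y_s$ with $x_s\in E$ and $y_s\in E^\perp$. Put $k_s=k(z_s)$, $F=I-k$ and $m=1-\kappa$.

First, we construct a matrix of rank at most $d+2$. Let $g_{st}=\langle Fz_s,z_t-z_s\rangle$ and
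$$b_{st}=g_{st}+\tfrac12\|y_t-y_s\|^2=\langle x_s-k_s,x_t\rangle+\tfrac12\|y_t\|^2+c_s,$$
where $c_s=-\langle x_s-k_s,x_s\rangle-\frac12\|y_s\|^2$. Thus $b_{st}=\langle u_s,v_t\rangle$ with
$$u_s=(x_s-k_s,\ R,\ c_s/R),\qquad v_t=\big(x_t,\ \|y_t\|^2/(2R),\ R\big),\qquad\|u_s\|\|v_t\|\le4R^2.$$

Clearly $b_{ss}=0$, and $b_{st}\ge g_{st}\ge0$ for $s<t$. Moreover,
$$\begin{aligned}b_{st}+b_{ts}&=-\|x_t-x_s\|^2+\langle k_t-k_s,x_t-x_s\rangle\\&\le-\|x_t-x_s\|^2+\kappa\big(\|x_t-x_s\|^2+\tfrac12\|y_t-y_s\|^2\big).\end{aligned}$$
It follows that
$$-b_{ts}\ge g_{st}+\tfrac m2\|z_t-z_s\|^2\qquad(s<t). \tag{22}$$

Next, we show that a fluctuation between $s$ and $t$ forces a margin. Let $s\le i\le t$. Since $g_{it}\ge0$ and $g_{si}\ge0$,
$$\begin{aligned}m\|z_t-z_i\|^2&\le\langle Fz_t,z_t-z_i\rangle=\langle Fz_t-Fz_s,z_t-z_i\rangle+g_{st}-g_{si}\\&\le2\|z_t-z_s\|\|z_t-z_i\|+g_{st}.\end{aligned}$$
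Young's inequality and (22) give
$$\frac m2\|z_t-z_i\|^2\le\frac2m\|z_t-z_s\|^2+g_{st}\le-\frac4{m^2}b_{ts}.$$

Now take $N$ fluctuations as in (3), and keep only the indices $j_1,\dots,j_N$. If $s<t=j_l$ are two of them, then $s\le i_l\le t$, and so $b_{ts}\le-m^3\varepsilon^2/8$. After scaling, Theorem 8 applies with $r=d+2$ and $D=32R^2/(m^3\varepsilon^2)$. $\square$

**Theorem 10.** *Assume (i)–(iv), and let $f$ have rank at most $d$. Let $w^*\in\Omega$ and $R\ge\|w_0-w^*\|+\|Tw^*-\gamma f(w^*)\|$. Then the sequence (2) satisfies*
$$N_\varepsilon(w)\le(KR/\varepsilon)^{p(d)}\qquad(0<\varepsilon\le R), \tag{23}$$
*where $K$ depends only on $a,\theta,\bar\gamma,\gamma\alpha$ and $\|T\|$. In particular, $\operatorname{Var}_q(w)<\infty$ for every $q>p(d)$.*

*Proof.* Use the reduction (6), and let $\{z_n\}$ be the sequence of Lemma 3. Give $H$ the equivalent inner product $\langle x,y\rangle_T=\langle Tx,y\rangle$. The mapping $k=T^{-1}h$ has rank at most $d$, and
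$$\|k(x)-k(y)\|_T^2\le\bar\gamma^{-1}(\gamma\alpha)^2\|x-y\|^2\le\kappa^2\|x-y\|_T^2,\qquad\kappa=\gamma\alpha/\bar\gamma<1. \tag{24}$$
Since $\langle(T-h)z,w\rangle=\langle z-k(z),w\rangle_T$, the sequence $\{z_n\}$ is an $(I-k)$-chain for this inner product. Also $\|z_i-k(z_j)\|_T=O(R)$, because $\|z_n-w^*\|$ and $\|w^*-k(w^*)\|$ are $O(R)$. Theorem 9, (9) and $p(d)\ge2$ now give (23). The last assertion follows from (4). $\square$

The exponent must grow with $d$, even when $f$ is linear and $M=0$.

**Theorem 11.** *There are absolute constants $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$, and fix $a,\theta,\tau\in(0,1)$. There is an SEP of the form (14) satisfying (i)–(iv), with $\dim H\le d$, $C$ compact and $f$ linear, such that*
$$\operatorname{Var}_q(w)=\infty\qquad\text{for all }1\le q<c_1d^{1/3}.$$

*Proof.* First, we encode a finite order by a skew form, following [12]. Fix $L\ge1$ and $n=2^L$, and identify $1,\dots,n$ with the binary words of length $L$ in lexicographic order. Then
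$$\mathbf 1_{s<t}=\sum_v\mathbf 1_{\{s\text{ begins with }v0\}}\mathbf 1_{\{t\text{ begins with }v1\}},$$
where $v$ runs over the binary words of length less than $L$. The right side is an inner product of two vectors of squared norm at most $L$.

Apply Lemma 2 to these vectors and the origin, with distortion $1/(12L)$. We obtain $a_s^1,a_s^2\in\mathbb R^m$, where $m=O(L^3)$, such that
$$|\langle a_s^1,a_t^2\rangle-\mathbf 1_{s<t}|\le\tfrac14. \tag{25}$$
On $\mathbb R^{2m}$, put $J(x^1,x^2)=(-x^2,x^1)$ and $\omega(x,x')=\langle Jx,x'\rangle$. The vectors $a_s=(a_s^1,a_s^2)$ satisfy
$$\tfrac12\le\omega(a_s,a_t)\le\tfrac32\qquad(s<t). \tag{26}$$
Let $a_*=\max_s\|a_s\|$, so that $a_*^2\ge1/2$.

Next, we repeat this configuration at all scales. Let $\rho=1/32$. For an infinite word $\mathbf s=(s_0,s_1,\dots)$ over $\{1,\dots,n\}$, define
$$x_{\mathbf s}=\sum_i\rho^ia_{s_i},\qquad\phi_{\mathbf s}=-\sum_{i<j}\rho^{i+j}\omega(a_{s_i},a_{s_j}).$$
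Suppose that $\mathbf s<\mathbf t$ lexicographically, with first difference at position $\ell$. In the expression $\phi_{\mathbf t}-\phi_{\mathbf s}+\omega(x_{\mathbf s},x_{\mathbf t})$, all terms involving a position before $\ell$ cancel. The leading term is $\rho^{2\ell}\omega(a_{s_\ell},a_{t_\ell})$. By (26), the other terms have total absolute value at most $3((1-\rho)^{-2}-1)\rho^{2\ell}<\rho^{2\ell}/4$. Hence
$$\phi_{\mathbf t}-\phi_{\mathbf s}+\omega(x_{\mathbf s},x_{\mathbf t})\ge\tfrac14\rho^{2\ell}. \tag{27}$$
We also have $\|x_{\mathbf t}-x_{\mathbf s}\|\le3a_*\rho^\ell$ and $|\phi_{\mathbf t}-\phi_{\mathbf s}|\le4\rho^\ell$.

Now we lift these points to a chain. Put $\chi=1/(20a_*^2)$ and
$$z_{\mathbf s}=\Big(x_{\mathbf s},\ \sqrt{Y+2\phi_{\mathbf s}/\chi-\|x_{\mathbf s}\|^2}\Big)\in\mathbb R^{2m+1}.$$
If the constant $Y$ is large enough, then for all pairs $\mathbf s<\mathbf t$ the last coordinates differ by at most $a_*\rho^\ell$. Thus $\|z_{\mathbf t}-z_{\mathbf s}\|^2\le10a_*^2\rho^{2\ell}$. For $F=\chi I+(J\oplus0)$, inequality (27) gives
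$$\langle Fz_{\mathbf s},z_{\mathbf t}-z_{\mathbf s}\rangle=\phi_{\mathbf t}-\phi_{\mathbf s}+\omega(x_{\mathbf s},x_{\mathbf t})-\frac\chi2\|z_{\mathbf t}-z_{\mathbf s}\|^2\ge0. \tag{28}$$
The linear mapping $k=I-\chi F$ is a contraction, since $\|k\|^2=1-\chi^2+\chi^4<1$.

Finally, we select a sequence. For $j=1,2,\dots$ in turn, list in increasing order all words
$$(\underbrace{n,\dots,n}_{j},\,1,\,v,\,1,1,\dots),\qquad v\in\{1,\dots,n\}^{j^2}.$$
The whole list is increasing. Let $z_1,z_2,\dots$ be the corresponding points. The $j$th group contains $n^{j^2-1}$ consecutive pairs that differ only by a change from $1$ to $2$ in the last letter of $v$. Therefore
$$\sum_i\|z_{i+1}-z_i\|^q\ge\|a_2-a_1\|^q\sum_jn^{j^2-1}\rho^{q(j^2+j)}=\infty$$
whenever $n\rho^q>1$, that is, whenever $q<L/5$.

Let $K_j$ be the closed convex hull of $\{z_i:i\ge j\}$. By (28), $z_j\in\operatorname{VI}(K_j,I-k)$. Lemma 7, with $\mathcal D=\{0\}$, gives an SEP of dimension $2m+3=O(L^3)$ with $\operatorname{Var}_q(w)=\infty$ for $1\le q<L/5$. It remains to take $L$ of order $d^{1/3}$. $\square$

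Behaviour worse than quadratic is exceptional in the following precise sense.

**Theorem 12.** *Assume (i)–(iv), and suppose that $f$ takes its values in a translate of a linear subspace $E$ of dimension $d\ge1$. For $e\in E$, let $w(e)$ be the sequence (2) with $f+e$ in place of $f$.*

*(a) For every bounded Borel set $\mathcal D\subset E$,*
$$\int_{\mathcal D}N_\varepsilon(w(e))\,de=O(\varepsilon^{-2})\qquad(\varepsilon\to0).$$

*(b) If $2<q\le d+2$, then $\{e:\operatorname{Var}_q(w(e))=\infty\}$ has Hausdorff dimension at most $d+2-q$. If $q>d+2$, this set is empty. In particular, for almost every $e$ we have $\operatorname{Var}_q(w(e))<\infty$ for all $q>2$.*

*(c) There is an instance with $H=E=\mathbb R^4$ in which $\operatorname{Var}_q(w(e))=\infty$ for all $1\le q<2$ and all $e$ in some ball.*

*Proof.* For (a) and (b), use the norm $\|\cdot\|_T$ and the contraction $k$ of (24). Relabel $\gamma T^{-1}e$ as $e$ and $T^{-1}E$ as $E$. These changes affect only constants. Let $z_n(e)$ be the solution of (8) for the shifted problem. By (9), uniformly for $e\in\mathcal D$, it suffices to estimate $N_\varepsilon(z(e))$.

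First, we freeze the contraction. For $\xi\in H$, let $P_n\xi$ be the unique solution $z$ of
$$z-Vz+\alpha_nT(z-\xi)=0.$$
Monotonicity of $I-V$ shows that $P_n$ is nonexpansive and that $\|P_n\xi-\xi\|_T\le\|w^*-\xi\|_T$ for $w^*\in\Omega$. Lemma 3, with $h$ constant, gives
$$\|P_j\xi-P_i\xi\|_T^2\le\|P_j\xi-\xi\|_T^2-\|P_i\xi-\xi\|_T^2\qquad(i\le j). \tag{29}$$
Furthermore,
$$z_n(e)=P_n\xi_n(e),\qquad\xi_n(e)=k(z_n(e))+e. \tag{30}$$

Let $0<t\le1$. The points $\xi_n(e)$, for $n\ge0$ and $e\in\mathcal D$, form a bounded subset of a $d$-dimensional affine space. Choose a $t$-net of this set with $O(t^{-d})$ points.

For each net point $\xi$, divide the indices into consecutive intervals. Start a new interval whenever $P_n\xi$ is farther than $t$ from its value at the start of the current one. By (29), there are $O(t^{-2})$ intervals. Call a net point together with one of its intervals a *cell* $c=(\xi,J)$, and put
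$$p_c=P_{\min J}\,\xi,\qquad e_c=\xi-k(p_c).$$
There are $O(t^{-d-2})$ cells. Let $m_t(e)$ be the number of cells with $\|e-e_c\|_T\le3t$.

Next, we show that
$$N_{9t/(1-\kappa)}(z(e))\le m_t(e)\qquad(e\in\mathcal D). \tag{31}$$
Given $n$, choose a cell $c=(\xi,J)$ with $n\in J$ and $\|\xi_n(e)-\xi\|_T\le t$. By (30), $\|z_n(e)-p_c\|_T\le2t$, and hence $\|e-e_c\|_T\le3t$. So the intervals of the cells counted by $m_t(e)$ cover all indices.

On the other hand, for each of these cells and every $n\in J$, equation (30) gives
$$\|z_n(e)-p_c\|_T\le\|\xi_n(e)-\xi\|_T+t\le\kappa\|z_n(e)-p_c\|_T+4t.$$
Thus $z(e)$ oscillates by at most $8t/(1-\kappa)$ on $J$. An interval containing the starting indices of two fluctuations contains a whole fluctuation. Hence $J$ contains at most one starting index, which proves (31).

Each cell contributes to $m_t$ on a set of measure $O(t^d)$. Integrating (31) proves (a).

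For (b), fix $2<q'<q$ and let $B_t=\{e\in\mathcal D:m_t(e)\ge t^{-q'}\}$. Points at distance greater than $6t$ count disjoint sets of cells. So $B_t$ is covered by $O(t^{q'-d-2})$ balls of radius $7t$. In particular, it is empty for small $t$ if $q'>d+2$.

By (4), (9) and (31), any $e\in\mathcal D$ with $\operatorname{Var}_q(w(e))=\infty$ belongs to $B_{2^{-j}}$ for infinitely many $j$. For $q'\le d+2$, the covers show that the set of such $e$ has Hausdorff dimension at most $d+2-q'$. Let $q'\uparrow q$, and exhaust $E$ by bounded sets.

Finally, we prove (c), using (14) with $m=2$ and $k=0$. Starting from the unit disc, repeatedly inscribe a regular polygon in the current disc and then pass to the inscribed disc of that polygon. For each $l\ge1$, do this eight times with polygons of
$$n_l=\lceil c\sqrt l\log(l+1)\rceil$$
sides, each rotated by $\pi/(4n_l)$ from the previous one. Since $\sum_ln_l^{-2}=O(c^{-2})$, all radii exceed $1/2$ if the constant $c$ is large. Let $K_1\supseteq K_2\supseteq\cdots$ be these discs and polygons. Then $z_j(e)=P_{K_j}e'$.

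Suppose that $\|e'\|\ge3$. One of the eight polygons of stage $l$ has a vertex $v$ whose direction makes an angle $\vartheta\in[\pi/(4n_l),\pi/(2n_l)]$ with $e'$. The angle between $e'-v$ and $v$ has tangent at most
$$\frac{\sin\vartheta}{\cos\vartheta-1/3}\le2\vartheta\le\frac\pi{n_l}.$$
So $e'-v$ lies in the normal cone at $v$, and the projection of $e'$ onto this polygon is $v$. Its projection onto the next disc lies on the ray through $e'$, at distance at least $\frac12\sin(\pi/(4n_l))$ from $v$.

Since $\sum_ln_l^{-q}=\infty$ for $q<2$, we get $\sum_j\|z_{j+1}(e)-z_j(e)\|^q=\infty$. Apply Lemma 7 to a closed ball $\mathcal D\subset\{e:\|e'\|\ge3\}$. $\square$

Theorem 10 and parts (a) and (b) of Theorem 12 used only the form (5). They therefore apply to the scheme of Marino and Xu.

**Corollary 13.** *Assume (iii) and (iv), let $f$ have rank at most $d$, and let $V:H\to H$ be any nonexpansive mapping with a fixed point. Then Theorem 10 and Theorem 12(a), (b) hold, with $\Omega=\operatorname{Fix}(V)$, for*
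$$w_{n+1}=\alpha_n\gamma f(w_n)+(I-\alpha_nT)Vw_n,\qquad w_0\in H.$$
*This includes $V=P_S(I-\tau G^*G)$ for a consistent SEP with $0<\tau<2/\|G\|^2$.*

Theorem 9 also covers inner and outer approximation of a constraint set.

**Corollary 14.** *Let $F:\mathbb R^d\to\mathbb R^d$ be strongly monotone and Lipschitz. Let $\{K_n\}$ be an increasing or decreasing sequence of closed convex sets with a common point, and let $z_n\in\operatorname{VI}(K_n,F)$. Then $N_\varepsilon(z)=O(\varepsilon^{-p(d)})$.*

*Proof.* For small $t>0$, the mapping $k=I-tF$ is a contraction. Testing the variational inequalities at the common point shows that $\{z_n\}$ is bounded. Each finite section of $\{z_n\}$, reversed if the sets increase, is an $(I-k)$-chain. Apply Theorem 9. $\square$

**Remark 15.** The gap between Theorems 10 and 11 is tied to a question about matrices. The least $m$ for which (25) is possible lies between constant multiples of $L^2$ and $L^3$ [12]. The proof of Theorem 11 turns any such $m$ into the exponent $L/5$ in dimension $2m+3$. Consequently, replacing $p(d)$ by $o(\sqrt d)$ in Theorem 10 would improve the lower bound of [12].
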